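# The Price of Adaptivity under Markovian Sampling via Audited Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Lipschitz convex optimization from $T$ consecutive states of a Markov chain, when the algorithm knows neither the mixing time $\tau\in[1,\bar\tau]$ nor the distance $R\in[1,\rho]$ to a minimizer. With both known, the optimal error is of order $R\sqrt{\tau/T}$. We show that, up to universal constants, not knowing them multiplies the expected error by

$$
\min\Big\{\sqrt T,\ \sqrt{\log(2\rho)}+\frac{\bar\tau}{\sqrt T}\log\Big(1+\frac{\rho}{\sqrt{\bar\tau}}\Big)\Big\}.
$$

The upper bound has two parts. A comparator-adaptive learner with small movement solves the problem given a bound on the mixing time. An auditing procedure then removes the need for this bound, without paying for a union bound over the possible guesses. Two-state chains give the matching lower bound. In particular, an unknown mixing time alone costs only a constant factor, both in expectation and with high probability. Combined with a large uncertainty in the radius, it has a polynomial cost once $\bar\tau$ is polynomially larger than $\sqrt T$.

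## 1 Introduction

Radius and mixing time are the two quantities that govern the problem

$$
\min_{x\in\mathcal X}F(x),\qquad F(x):=\mathbb E_{z\sim\pi}f(x,z),
$$

when the samples are consecutive states of a Markov chain with stationary law $\pi$. The *radius* $R$ says how far the algorithm must travel. The *mixing time* $\tau$ says how many samples are worth one independent draw. For convex 1-Lipschitz losses the minimax error is of order $R\sqrt{\tau/T}$, and the appropriate step size $R/\sqrt{\tau T}$ depends on both quantities. Usually neither is known, and estimating $\tau$ requires a trajectory whose length grows with the number of states [11].

The two unknowns have been treated separately. With independent data, an unknown radius in $[1,\rho]$ costs a factor $\sqrt{\log\rho}$ [6, 20]. With a known radius, an unknown mixing time costs at most a polylogarithmic factor in $T$, in expectation [8]. To our knowledge, two questions remain open. Does an unknown mixing time cost anything at all? And what does it cost to adapt to both quantities at once?

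We answer both questions up to universal constants. There are four obstacles.

1. A learner tuned for too small a mixing time can follow the current state of the chain. Its training losses then look good while its risk is large.
2. There are about $\log T$ plausible guesses for $\tau$. Giving each its own segment of the data, or taking a union bound over them, loses an unbounded factor.
3. Discarding samples until the rest are nearly independent loses another logarithmic factor.
4. When the radius is unknown, a small undetected bias can be multiplied by $\rho$.

### 1.1 Our contribution

The result is built in three stages.

1. We give a comparator-adaptive learner that succeeds with high probability whenever its block length is a large enough multiple of the mixing time. Dependence is charged to the movement of the iterates, so no burn-in is needed. (Section 2)
2. We prove an empirical Bernstein inequality for Markov chains whose variance statistic does not use the mixing time. With it, we audit interleaved copies of the learner and select one. (Section 3)
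3. We prove a lower bound that matches the resulting guarantee for all $T$, $\rho$ and $\bar\tau\le T$. (Section 4)

With a known radius, our algorithm has expected error $O(R\sqrt{\tau/T})$ without any information about $\tau$. Given a confidence level $\delta$, it has error $O(R\sqrt{\tau\log(2/\delta)/T})$ with probability $1-\delta$. It uses one subgradient per sample and stores $O(\log T)$ vectors.

### 1.2 Background and notation

**Optimization with Markovian data.** Duchi et al. [9] analyzed mirror descent on ergodic data, with a step size that depends on the mixing time, and proved a corresponding lower bound. Agarwal and Duchi [1] showed that slowly moving online learners generalize on dependent data.

The closest work to ours is by Dorfman and Levy [8]. They combine multilevel Monte Carlo with AdaGrad and obtain expected error $\tilde O(R\sqrt{\tau/T})$ on a domain of known size, without knowing $\tau$. They also treat nonconvex problems, which we do not. Beznosikov et al. [5] extended randomized batching to accelerated methods and variational inequalities.

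**The price of adaptivity.** Carmon and Hinder [6] introduced this notion for independent data. They proved that $\sqrt{\log\rho}$ is necessary in expectation. They also showed that the price can be polynomial if the gradient scale is unknown as well; see also [3, 15]. Their hard instance hides a rare large gradient. In ours, a rare long excursion of the chain plays that role. Norm regularization and norm-aware model selection for independent data appear in [16].

**Online learning with movement cost.** Zhang, Cutkosky and Paschalidis [26] gave the first comparator-adaptive bound on the sum of regret, movement and a penalty on the norms of the iterates. They obtained the optimal rate in [27]. Recent work allows time-varying movement costs [14, 22]. We need a bound of this shape, and prove a fixed-horizon version with the mirror map of [13]. In our problem the weight of the movement cost is the mixing time, which the learner never observes.

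**Concentration and selection.** Bernstein inequalities for Markov chains are well known [18, 21]. So are batch-means variance estimates [10] and empirical Bernstein bounds for independent data [19]. Our selection rule combines the geometric grid of Lepski's method [17] with fixed-sequence testing, a classical device used for learning in [2].

**Problem setting.** The domain $\mathcal X\subset\mathbb R^d$ is known, closed and convex, and contains $0$. Each $f(\cdot,z)$ is convex and 1-Lipschitz on $\mathbb R^d$, with a measurable subgradient selection $g(x,z)$. Without loss of generality $f(0,z)=0$, so $F(0)=0$.

The chain $z_1,z_2,\ldots$ lives on a standard Borel space and has kernel $\mathsf P$. The law of $z_1$ is arbitrary. Let

$$
\omega(t)=\sup_z \mathrm{TV}\big(\mathsf P^t(z,\cdot),\pi\big).
$$

We say that the chain has *mixing time at most* $\tau\in\mathbb N_+$ if $\omega(\tau)\le1/4$. Submultiplicativity of $2\omega$ [23, Proposition 3] then gives

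$$
\omega(t)\le 2^{-\lfloor t/\tau\rfloor},\qquad \sum_{t\ge0}\omega(t)\le2\tau. \tag{1}
$$

In round $t\le T$, the algorithm queries one point $x\in\mathcal X$ and sees only $g(x,z_t)$. It finally outputs $\hat x\in\mathcal X$, whose error is $\mathrm{Err}(\hat x)=F(\hat x)-\min_{\mathcal X}F$. An instance has *radius at most* $R$ if $F$ has a minimizer $u\in\mathcal X$ with $\|u\|\le R$.

**Notation.** Norms are Euclidean and logarithms are natural. We write $C$ for a universal constant that may change between occurrences, and we set $0/0=0$. Throughout, $1\le R\le\rho$ and

$$
\Lambda:=2\log(2\rho)\ \ge\ \max\{1,\log(1+\rho)\}.
$$

Our algorithms replace $\mathcal X$ by its intersection with the ball of radius $\rho$, which still contains $u$.

## 2 Comparator-adaptive learning on a Markov chain

We begin with a learner whose block length $B$ acts as a guess for the mixing time. Let $D_\psi$ be the Bregman divergence of

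$$
\psi(x)=\int_0^{\|x\|}\log(1+r)\,dr.
$$

> **Algorithm 1: Base learner.**
>
> **Require:** a number of blocks $N$ and a block length $B$, such that $\eta:=\sqrt{\Lambda/N}$ and $\lambda:=80\eta$ satisfy $\lambda\le1$.
>
> 1. Set $x_1=0$.
> 2. For $j=1,\ldots,N$:
>    - Query $x_j$ on the next $B$ samples, and let $g_j$ be the average subgradient.
>    - Set $\tilde g_j=g_j+\lambda x_j/\|x_j\|$.
>    - Set $x_{j+1}=\arg\min_{x\in\mathcal X}\{\eta\langle\tilde g_j,x\rangle+D_\psi(x,x_j)\}$.
> 3. Output $\bar x=\frac1N\sum_{j=1}^Nx_j$.

The mirror map allows the iterates to grow exponentially, so they can reach a distant minimizer. Each step has length $O(\eta(1+\|x_j\|))$, and the added penalty $\lambda\|x\|$ pays for this movement.

**Theorem 1.** *There is a universal constant $C_0$ with the following property. Run Algorithm 1 on an instance with radius at most $R$ and mixing time at most $m$. If $\ell\ge1$ and $B\ge C_0m\ell$, then with probability at least $1-e^{-\ell}$,*

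$$
\mathrm{Err}(\bar x)\le3\lambda R\qquad\text{and}\qquad\|\bar x\|\le9R.
$$

Two features of this theorem matter later.

1. The condition on $B$ does not involve $N$. Consecutive blocks may stay noticeably correlated, because their biases telescope up to a multiple of the movement.
2. The output has norm $O(R)$, however large $\rho$ is. We can therefore afford a further norm penalty during selection.

## 3 Auditing without the mixing time

We now run Algorithm 1 with many block lengths and decide from the data which runs to trust.

### 3.1 An empirical Bernstein inequality

Let $Y_1,\ldots,Y_n\in[-1,1]$ have average $\bar Y$, where $n$ is a power of two. For $B\in\{1,2,4,\ldots,n\}$, let $A_{B,1},\ldots,A_{B,n/B}$ be the averages over consecutive blocks of length $B$. Define

$$
V=\max_B\ \Big(\frac Bn\Big)^2\sum_{j=1}^{n/B}(A_{B,j}-\bar Y)^2. \tag{2}
$$

This is the largest batch-means estimate of the variance of $\bar Y$ over all dyadic scales.

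**Theorem 2.** *Let $Y_t=\varphi(z_t)\in[-1,1]$, where the chain has mixing time at most $m$, and let $\mu=\mathbb E_\pi\varphi$. For each $\ell\ge1$:*

1. *With probability at least $1-e^{-\ell}$, we have $V\le1.2\cdot10^5\,m\ell/n$.*
2. *With probability at least $1-6e^{-\ell}$, we have $|\bar Y-\mu|\le56\sqrt{V\ell}+10^4\,m\ell/n$.*

Thus the part of the deviation that the data cannot reveal is of order $m/n$, rather than $\sqrt{m/n}$.

To evaluate a candidate $x$, we draw independent $U_t\sim\mathrm{Unif}[0,1]$ and form the *slope samples*

$$
Y_t=\big\langle g(U_tx,z_t),\,x/\|x\|\big\rangle.
$$

The pairs $(z_t,U_t)$ form a Markov chain with the same bound on the mixing time. Integrating along the segment from $0$ to $x$ shows that the stationary mean of $Y_t$ is $F(x)/\|x\|$.

### 3.2 Preliminary: interleaved levels

Fix a confidence parameter $q\ge1$. Let $M$ and $N_0$ be the largest numbers of the form $2^k$, $k\in\mathbb Z$, with $M\le T/3$ and $N_0\le M/(2q)$. For each level $i\ge0$, define

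$$
N_i=\frac{N_0}{4^i},\qquad n_i=\frac M{2^{i+1}},\qquad B_i=\frac{n_i}{N_i}\ge q2^i,\qquad \lambda_i=80\sqrt{\frac\Lambda{N_i}}.
$$

Level $i$ is *active* if $\lambda_i\le1$. In that case $N_i$, $n_i$ and $B_i$ are positive integers and powers of two.

We use three consecutive phases of $M$ rounds. In each phase, level $i$ owns the $n_i$ rounds whose local index is an odd multiple of $2^i$. Different levels own disjoint rounds, yet the rounds of each level are spread over the whole phase. This is why sharing the data costs little. Rounds that no active level owns are ignored.

### 3.3 Meta-algorithm

> **Algorithm 2: Train, claim and audit.**
>
> **Require:** $T$, $\rho$, a margin $\beta\ge0$ and a confidence parameter $q\ge1$.
>
> 1. *Train.* In phase one, each active level $i$ runs Algorithm 1 with $(N_i,B_i)$ and obtains $x^{(i)}$.
> 2. *Claim.* In phase two, it collects $n_i$ slope samples for $x^{(i)}$. Let $c_i$ be their average.
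> 3. *Audit.* In phase three, it collects $n_i$ new slope samples, with average $\bar Y_i$ and statistic $V_i$ from (2). It *passes* if $|\bar Y_i-c_i|\le\lambda_i$ and $V_i\le1/N_i$.
> 4. An active level $i$ *survives* if every active level $j\ge i$ passes.
> 5. Give each surviving $x^{(i)}$ the score $\|x^{(i)}\|(c_i+4\lambda_i+\beta)$, and give the origin the score $0$. Output a point with the smallest score.

One failed audit eliminates all lower levels. To rule out every overoptimistic claim, it therefore suffices to catch the highest level that makes one. That level is determined before the audit begins, so a single concentration event is enough.

**Theorem 3.** *Let $C_1=6\cdot10^4$. On every instance with radius at most $R$ and mixing time at most $\tau$, Algorithm 2 satisfies the following.*

1. *For $q=1$ and any $\beta\ge0$,*

$$
\mathbb E\,\mathrm{Err}(\hat x)\le CR\Big(\sqrt{\frac{\tau\log(2\rho)}T}+\beta\Big)+C\rho\,\frac\tau T\exp\Big(-\frac{\beta T}{C_1\tau}\Big).
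$$

2. *For $\rho=1$, $\beta=0$ and $q=\log(20/\delta)$ with $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\mathrm{Err}(\hat x)\le C\sqrt{\frac{\tau\log(20/\delta)}T}.
$$

A known radius can be rescaled to $\rho=1$. Part 1 with $\beta=0$ then gives the minimax rate $O(\sqrt{\tau/T})$ for all $\tau\le T$ simultaneously.

Theorem 1 uses convexity of every sample function. If only the average is convex, a small modification loses a factor of at most $O(\sqrt{\log T})$.

**Corollary 1.** *Assume only that $F$ is convex, $\|g(x,z)\|\le1$ and $\mathbb E_\pi g(x,\cdot)\in\partial F(x)$. Let Algorithm 1 average only the second half of each block. Then Part 2 of Theorem 3 holds with $\log(20T/\delta)$ in place of $\log(20/\delta)$, both in $q$ and in the bound.*

## 4 The price of adaptivity

It remains to show that the tradeoff in Theorem 3 cannot be improved.

### 4.1 Definition

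Following [6], we compare an algorithm with the rate available when the parameters are known.

**Definition 1.** For $\rho\ge1$ and integers $1\le\bar\tau\le T$, let $\mathrm{PoA}(T,\rho,\bar\tau)$ be the infimum of all $\Gamma>0$ with the following property. For every domain, some algorithm guarantees

$$
\mathbb E\,\mathrm{Err}(\hat x)\le\Gamma\cdot R\sqrt{\tau/T} \tag{3}
$$

for all $R\in[1,\rho]$, all integers $\tau\in[1,\bar\tau]$, and all instances with radius at most $R$ and mixing time at most $\tau$.

### 4.2 A tight characterization

**Theorem 4.** *For all $\rho\ge1$ and $1\le\bar\tau\le T$,*

$$
\mathrm{PoA}(T,\rho,\bar\tau)=\Theta\Big(\min\Big\{\sqrt T,\ \sqrt{\log(2\rho)}+\frac{\bar\tau}{\sqrt T}\log\Big(1+\frac\rho{\sqrt{\bar\tau}}\Big)\Big\}\Big),
$$

*with universal constants. The lower bound holds on $\mathcal X=\mathbb R$ for stationary reversible chains with at most two states, even if the algorithm sees every sample function in full.*

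For $\bar\tau=1$, the formula recovers the known price for independent data. For $\rho=1$, it is a constant. The term involving $\bar\tau$ measures how the two unknowns interact.

**Example 1.** Let $\rho=T$ and $\bar\tau=\lfloor T^\alpha\rfloor$ for a fixed $\alpha$. If $0\le\alpha<1/2$, the price is $\Theta(\sqrt{\log T})$, as for independent data. If $1/2\le\alpha<1$, it is $\Theta(T^{\alpha-1/2}\log T)$.

The threshold has a simple explanation. A chain can hide a state of stationary mass about $\bar\tau/T$ for the entire run, so any observed slope of that size may have the wrong sign. An algorithm that is optimal on independent data must follow slopes as small as $1/\sqrt T$ out to distance $\rho$. These two demands conflict when $\bar\tau\gg\sqrt T$.

## 5 Conclusion

We have determined the cost of not knowing the radius and the mixing time in Lipschitz convex optimization. The characterization concerns expected error, uniformly ergodic chains and a known Lipschitz constant, and its constants are not optimized. We leave open the sharp high-probability price for an unknown radius. We also do not know whether the logarithm in Corollary 1 is necessary.

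# Appendix

**Organization.** Appendix A proves the concentration bounds used throughout. Appendices B and C analyze Algorithms 1 and 2. Appendix D proves Theorem 4.

## A Details on concentration

### A.1 An auxiliary lemma

Bounds of the following type are standard [18, 21]. We include a proof that covers an arbitrary initial law.

**Lemma 1.** *Let the chain have mixing time at most $m$. Let $\varphi$ take values in $[-1,1]$, with stationary mean $\mu$ and stationary variance $\sigma^2$. Put $\Delta=|\frac1n\sum_{t=1}^n\varphi(z_t)-\mu|$. For each $\ell\ge1$, with probability at least $1-3e^{-\ell}$,*

$$
\Delta\le14\sigma\sqrt{m\ell/n}+86\,m\ell/n\qquad\text{and}\qquad\Delta\le100\sqrt{m\ell/n}. \tag{4}
$$

*Moreover,*

$$
\mathbb E\exp\Big(\frac{n\Delta^2}{4\cdot10^4\,m}\Big)\le2. \tag{5}
$$

*Proof.* In this proof, norms of functions are taken in $L^2(\pi)$.

**Step 1: Contraction.** Let $Q=\mathsf P^{4m}$. By (1), the measure $|Q(z,\cdot)-\pi|$ has mass at most $1/8$. For bounded $v$ with $\pi v=0$, Cauchy–Schwarz gives

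$$
(Qv(z))^2\le\tfrac18\big(Q(v^2)(z)+\pi(v^2)\big).
$$

Integrating yields $\|Qv\|^2\le\|v\|^2/4$. Hence every bounded $v$ satisfies $\|Qv\|^2\le(\pi v)^2+\mathrm{Var}_\pi(v)/4$.

**Step 2: Exponential tilting.** Let $|\kappa|\le1/20$, $\chi=e^{\kappa(\varphi-\mu)}$ and $w=|\kappa|\sigma$. Then

$$
\pi\chi\le1+w^2,\qquad\|\chi-1\|\le2w,\qquad\chi\le1.11.
$$

Write a bounded unit vector as $v=a+v_0$, where $\pi v_0=0$ and $b=\|v_0\|$, so that $a^2+b^2=1$. Applying Step 1 to $\chi v$ gives

$$
\begin{aligned}
\|Q(\chi v)\|^2&\le\big(|a|(1+w^2)+2wb\big)^2+\tfrac14\big(2w|a|+1.11b\big)^2\\
&\le a^2+\tfrac12b^2+6wb+4w^2\ \le\ 1+22w^2.
\end{aligned}
$$

Iterating the operator $v\mapsto Q(\chi v)$ shows that a stationary $Q$-chain $y_1,\ldots,y_k$ satisfies $\mathbb E\prod_j\chi(y_j)\le e^{11k\kappa^2\sigma^2}$.

**Step 3: The stationary case.** Split $S=\sum_{t\le n}(\varphi(z_t)-\mu)$ into its $4m$ residue classes. Hölder's inequality gives

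$$
\mathbb Ee^{\kappa S}\le e^{44mn\kappa^2\sigma^2}\qquad\text{for }|\kappa|\le\frac1{80m}.
$$

Apply Chernoff's bound with $|\kappa|=\min\{1/(80m),\sqrt{\ell/(44mn\sigma^2)}\}$. With probability at least $1-2e^{-\ell}$, we obtain $|S|\le14\sigma\sqrt{mn\ell}+80m\ell$.

**Step 4: An arbitrary start.** Let $t_0=m\lceil2\ell\rceil\le3m\ell$. By (1), the path $(z_t)_{t>t_0}$ is within total variation $e^{-\ell}$ of a stationary path. The first $t_0$ terms contribute at most $6m\ell$ to $|S|$. This proves the first bound in (4).

The second bound follows from $\sigma\le1$ when $m\ell\le n$, and from $\Delta\le2$ otherwise.

Finally, $W=n\Delta^2/(10^4m)$ satisfies $\Pr(W>\ell)\le3e^{-\ell}$ for all $\ell\ge0$, trivially so when $\ell<1$. Thus $\mathbb Ee^{W/4}\le1+\frac34\int_0^\infty e^{-3\ell/4}d\ell=2$. ∎

### A.2 Proof of Theorem 2

**Part 1.** Fix $B$ and let $N=n/B$. Apply (5) to each block, conditionally on the earlier blocks, to get

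$$
\mathbb E\exp\Big(\frac B{4\cdot10^4m}\sum_{j=1}^N(A_{B,j}-\mu)^2\Big)\le2^N.
$$

The exponent therefore exceeds $2N+\ell$ with probability at most $e^{-N-\ell}$. Outside this event, since the average minimizes the sum of squared deviations,

$$
\frac1{N^2}\sum_j(A_{B,j}-\bar Y)^2\le4\cdot10^4\,\frac mn\Big(2+\frac\ell N\Big)\le1.2\cdot10^5\,\frac{m\ell}n.
$$

A union bound over $N$ finishes the proof, because $\sum_{N\ge1}e^{-N}<1$.

**Part 2.** The claim is trivial if $m>n$. Otherwise, let $B$ be the power of two in $[m,2m)$, and set $N=n/B$ and $\theta=2\ell/N\le4m\ell/n$.

The blocks of length $B$ form a Markov chain with mixing time at most $2$. Under its stationary law, the block average $A$ has mean $\mu$. Let $\sigma^2$ be its variance, and let $\Delta=|\bar Y-\mu|$.

Apply Lemma 1 to $A$ and to $(A-\mu)^2/4$. The latter takes values in $[0,1]$, so its variance is at most its mean $\sigma^2/4$. With probability at least $1-6e^{-\ell}$, both of the following hold:

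$$
\Delta\le14\sigma\sqrt\theta+86\theta,
$$

$$
NV+\Delta^2\ \ge\ \frac1N\sum_j(A_{B,j}-\mu)^2\ \ge\ \sigma^2-28\sigma\sqrt\theta-344\theta\ \ge\ \frac{\sigma^2}2-736\theta.
$$

The second line gives $\sigma\le\sqrt{2NV}+\sqrt2\Delta+39\sqrt\theta$. Substituting into the first,

$$
\Delta\le28\sqrt{V\ell}+20\Delta\sqrt\theta+632\theta.
$$

Since $20\sqrt\theta\le\frac12+200\theta$ and $\Delta\le2$, the middle term is at most $\Delta/2+400\theta$. Hence $\Delta\le56\sqrt{V\ell}+2064\theta$, which proves the claim. ∎

## B Details on comparator-adaptive learning

Write $a_j=R+\|x_j\|$ and $s_j=\|x_{j+1}-x_j\|$. We first prove a deterministic bound on regret, movement and iterate norms, of the type introduced in [26].

**Lemma 2.** *For all $k\le N$,*

$$
\sum_{j=1}^k\big(\langle g_j,x_j-u\rangle+8s_j+40\eta a_j\big)+\frac{a_{k+1}}\eta\le\frac{164R\Lambda}\eta.
$$

*Proof.* At a point of norm $r$, the Hessian of $\psi$ has radial eigenvalue $1/(1+r)$. Its other eigenvalues equal $\log(1+r)/r\ge1/(1+r)$. Optimality of $x_{j+1}$ gives

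$$
\langle\eta\tilde g_j+\nabla\psi(x_{j+1})-\nabla\psi(x_j),\,v-x_{j+1}\rangle\ge0\qquad\text{for all }v\in\mathcal X.
$$

Take $v=x_j$ and use $\|\tilde g_j\|\le2$. This gives $s_j^2/(1+\|x_j\|+s_j)\le2\eta s_j$, and hence $s_j\le4\eta a_j$.

Next take $v=u$, and write $D_j=D_\psi(u,x_j)$. The three-point identity gives

$$
\langle\tilde g_j,x_j-u\rangle\le(D_j-D_{j+1})/\eta+2s_j.
$$

Also, $\langle\tilde g_j-g_j,x_j-u\rangle\ge\lambda(\|x_j\|-R)=80\eta(a_j-2R)$. Combining these three bounds,

$$
\langle g_j,x_j-u\rangle+8s_j+40\eta a_j\le(D_j-D_{j+1})/\eta+160\eta R.
$$

Sum over $j\le k$, and use $\eta k\le\Lambda/\eta$ and $D_1=\psi(u)\le R\Lambda$. Finally, with $r=\|x_{k+1}\|\le\rho$,

$$
D_{k+1}\ge r-(1+R)\log(1+r)\ge a_{k+1}-3R\Lambda.\qquad∎
$$

### Proof of Theorem 1

We use the Poisson-equation decomposition [4]. We then cancel the noise against a regularizer as in [25], and localize the iterates by induction as in [7, 12]. Take $C_0\ge1$, so that $\varepsilon:=m/B\le1$.

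**Step 1: Charging dependence to movement.** Let $\mathcal F_j$ be generated by the first $j$ blocks, with $\mathcal F_0$ trivial. For deterministic $x$, define

$$
\tilde f(x,z)=f(x,z)-f(u,z)-F(x)+F(u),\qquad H_j(x)=\sum_{t>jB}\mathbb E[\tilde f(x,z_t)\mid\mathcal F_j].
$$

The conditional law of $z_t$ is within total variation $\omega(t-jB-1)$ of $\pi$. Also, $|f(x,z)-f(x',z)|\le\|x-x'\|$. By (1), $H_j$ is therefore $4m$-Lipschitz, and $H_j(u)=0$. Define

$$
E_j=\frac1B\sum_{t\in\text{block }j}\tilde f(x_j,z_t),\qquad\xi_j=E_j+\frac{H_j(x_j)-H_{j-1}(x_j)}B.
$$

Since $x_j$ is $\mathcal F_{j-1}$-measurable, $\mathbb E[\xi_j\mid\mathcal F_{j-1}]=0$. Summation by parts gives

$$
\sum_{j\le k}\big(H_j(x_j)-H_{j-1}(x_j)\big)\le4m\Big(\|x_k-u\|+\|u\|+\sum_{j<k}s_j\Big)\le8m\Big(R+\sum_{j\le k}s_j\Big).
$$

By convexity of the sample functions, $\mathrm{Err}(x_j)\le\langle g_j,x_j-u\rangle-E_j$. Lemma 2 and $8R\le R\Lambda/\eta$ now yield

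$$
\sum_{j\le k}\big(\mathrm{Err}(x_j)+40\eta a_j\big)+\frac{a_{k+1}}\eta\le\frac{165R\Lambda}\eta-\sum_{j\le k}\xi_j. \tag{6}
$$

**Step 2: Bounding the martingale.** Apply (5) conditionally to the function $(f(x_j,\cdot)-f(u,\cdot))/a_j$, which takes values in $[-1,1]$. It shows that $E_j$ has conditional sub-Gaussian norm at most $200\sqrt\varepsilon\,a_j$. Moreover, $|\xi_j-E_j|\le8\varepsilon a_j$.

A centered variable of sub-Gaussian norm $K$ has moment generating function at most $e^{CK^2\kappa^2}$ [24, Proposition 2.5.2]. So, for a universal $C'$ and all real $\kappa$,

$$
\mathbb E[e^{\kappa\xi_j}\mid\mathcal F_{j-1}]\le e^{C'\varepsilon\kappa^2a_j^2}.
$$

Set $A=166R\Lambda$, $\kappa=20\eta/(C'\varepsilon A)$ and $I_j=\mathbf 1\{a_j\le A\}$. Then

$$
\exp\Big(-\kappa\sum_{j\le k}I_j(\xi_j+20\eta a_j)\Big)
$$

is a nonnegative supermartingale. If $C_0\ge9C'$, then $\ell/\kappa\le R\Lambda/\eta$. By Ville's inequality, with probability at least $1-e^{-\ell}$,

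$$
-\sum_{j\le k}I_j\xi_j\le20\eta\sum_{j\le k}I_ja_j+\frac{R\Lambda}\eta\qquad\text{for all }k\le N. \tag{7}
$$

**Step 3: Localization.** Assume (7). We have $a_1=R\le A$. If $a_1,\ldots,a_k\le A$, then (6) and (7) give

$$
\sum_{j\le k}\big(\mathrm{Err}(x_j)+20\eta a_j\big)+\frac{a_{k+1}}\eta\le\frac A\eta.
$$

Every term on the left is nonnegative, so $a_{k+1}\le A$. By induction, the display holds for $k=N$. Dividing by $N$ and using convexity gives

$$
\mathrm{Err}(\bar x)+20\eta\|\bar x\|\le166\eta R,
$$

which implies both claims. ∎

## C Details on the meta-algorithm

Condition on everything before a given phase. The samples of level $i$ in that phase form a chain with kernel $\mathsf P^{2^{i+1}}$. Its mixing time is at most $m_i=\lceil\tau/2^{i+1}\rceil$. Define

$$
\varepsilon_i=\frac\tau{2q4^i}+\frac1{q2^i}.
$$

From Section 3.2 and $M>T/6$, we have

$$
\frac{m_i}{B_i}\le\varepsilon_i,\qquad\frac{m_i}{n_i}\le\frac{\varepsilon_i}{N_i},\qquad\frac{m_i}{n_i}\le\frac{6\tau}T+\frac1{N_i}. \tag{8}
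$$

Also, $\varepsilon_{i+1}\le\varepsilon_i/2$, while $\varepsilon_i/N_i$ increases with $i$.

### C.1 A tail bound

**Lemma 3.** *For each $\ell\ge1$, there is a deterministic*

$$
\lambda_*\le C\sqrt{\Lambda/T}\,\big(\sqrt q+\sqrt{\tau\ell}+\ell/\sqrt q\big)
$$

*such that, with probability at least $1-20e^{-\ell}$,*

$$
\mathrm{Err}(\hat x)\le48R\lambda_*+9R\beta+\rho(b-\beta)_+,\qquad b:=\begin{cases}C_1\tau\ell/T,&\ell\le\Lambda,\\ \lambda_*,&\ell>\Lambda.\end{cases}
$$

*Proof.* Let $K=\max\{C_0,1.2\cdot10^5\}$. Let $i_*$ be the smallest $i\ge0$ with $\varepsilon_i\le1/(K\ell)$, whether or not that level is active. Put $\lambda_*=\lambda_{i_*}$. Minimality gives

$$
2^{i_*}\le1+2\sqrt{K\tau\ell/q}+4K\ell/q.
$$

Together with $N_0>T/(24q)$, this proves the bound on $\lambda_*$.

Write $S_i=F(x^{(i)})/\|x^{(i)}\|$ for the true slope of level $i$.

**Step 1: High levels pass.** For each active $i\ge i_*$, put $\ell_i=2^{i-i_*}\ell$, so that $\varepsilon_i\ell_i\le1/K$. Use (4), Part 1 of Theorem 2, and (8). With probability at least $1-7e^{-\ell_i}$,

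$$
\max\{|c_i-S_i|,\ |\bar Y_i-S_i|\}\le N_i^{-1/2}\le\lambda_i/2\qquad\text{and}\qquad V_i\le1/N_i.
$$

These failure probabilities sum to at most $12e^{-\ell}$. Outside the failure events, every active level $i\ge i_*$ passes.

If $i_*$ is active, Theorem 1 also applies. Except with probability $e^{-\ell}$, it gives $\mathrm{Err}(x^{(i_*)})\le3\lambda_*R$ and $\|x^{(i_*)}\|\le9R$.

**Step 2: No false claim survives.** Call an active level $i$ *false* if $S_i>c_i+4\lambda_i+b$. This is determined by the first two phases. Condition on those phases, and suppose that some level is false. Let $i$ be the highest one.

Suppose first that $\ell\le\Lambda$. Use Part 2 of Theorem 2 and (8). Except with probability $6e^{-\ell}$, the inequality $V_i\le1/N_i$ implies

$$
|\bar Y_i-S_i|\le56\sqrt{\Lambda/N_i}+10^4\Lambda/N_i+b\le3\lambda_i+b.
$$

The last step uses $\sqrt{\Lambda/N_i}=\lambda_i/80\le1/80$.

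Suppose instead that $\ell>\Lambda$, and let $k=\max\{i,i_*\}$. By (4) and (8), except with probability $3e^{-\ell}$,

$$
|\bar Y_i-S_i|\le100\sqrt{\varepsilon_k\ell/N_k}\le\lambda_k\le\lambda_i+b.
$$

In both cases, passing would imply $S_i\le c_i+4\lambda_i+b$, a contradiction. So level $i$ fails, and no false level survives.

**Step 3: Selection.** The events of Steps 1 and 2 hold together with probability at least $1-19e^{-\ell}$. On them, the output is either the origin or the candidate of a level that is not false. Therefore

$$
F(\hat x)\le\mathrm{score}(\hat x)+\rho(b-\beta)_+.
$$

If $i_*$ is active, then it survives, and

$$
\mathrm{score}(\hat x)\le\|x^{(i_*)}\|(S_{i_*}+5\lambda_*+\beta)\le F(u)+48R\lambda_*+9R\beta.
$$

If $i_*$ is not active, then $\lambda_*>1$, and $\mathrm{score}(\hat x)\le0\le F(u)+R\lambda_*$. ∎

### C.2 Proof of Theorem 3

For Part 2, apply Lemma 3 with $\ell=q$. Since $\ell\ge\log20>\Lambda$, we have $b=\lambda_*\le C\sqrt{\tau\ell/T}$.

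For Part 1, let $w=\sqrt{\tau\Lambda/T}$. Since $q=1$, we have $\lambda_*\le C\ell w$. Lemma 3 gives $\Pr(\mathrm{Err}(\hat x)>Q(\ell))\le20e^{-\ell}$ for the increasing function

$$
Q(\ell)=CR\ell w+9R\beta+\rho\Big(\frac{C_1\tau\ell}T-\beta\Big)_++C\rho\ell w\,\mathbf 1\{\ell>\Lambda\}.
$$

Splitting the expectation at the values $Q(1),Q(2),\ldots$ gives

$$
\mathbb E\,\mathrm{Err}(\hat x)\le20e\sum_{k\ge1}e^{-k}Q(k).
$$

With $y=\beta T/(C_1\tau)$, we have

$$
\sum_{k\ge1}e^{-k}(k-y)_+\le3e^{-y},\qquad\sum_{k>\Lambda}ke^{-k}\le Ce^{-\Lambda/2}\le\frac C\rho.
$$

Substituting these two bounds proves the claim. ∎

### C.3 Proof of Corollary 1

The slope samples still have stationary mean $F(x)/\|x\|$, by integrating subgradients of $F$ along the segment. Lemma 3 is now applied with $\ell=\log(20T/\delta)\ge\log T$. It therefore suffices to prove Theorem 1 for the modified learner and such $\ell$.

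Let $E_j=\langle g_j-\mathbb E_\pi g(x_j,\cdot),\,x_j-u\rangle$. Convexity of $F$ gives $\mathrm{Err}(x_j)\le\langle g_j,x_j-u\rangle-E_j$. If $C_0\ge8$, then (1) gives

$$
|\mathbb E[E_j\mid\mathcal F_{j-1}]|\le2a_j\,\omega(B/2)\le a_je^{-\ell}\le\eta a_j.
$$

Set $\xi_j=E_j-\mathbb E[E_j\mid\mathcal F_{j-1}]$. Lemma 2 then gives (6) with $39\eta$ in place of $40\eta$. By (5), $\xi_j$ has conditional sub-Gaussian norm at most $C\sqrt{m/B}\,a_j$.

Steps 2 and 3 of the proof of Theorem 1 now apply with a larger $C_0$. They give $\mathrm{Err}(\bar x)+19\eta\|\bar x\|\le166\eta R$, which implies the same conclusions. ∎

## D Details on the price of adaptivity

Throughout this appendix, $L=\log(1+\rho/\sqrt{\bar\tau})$.

### D.1 The upper bound

Outputting the origin gives error at most $R$, so $\mathrm{PoA}\le\sqrt T$.

Next, apply Part 1 of Theorem 3 with $\beta=C_1\bar\tau L/T$. Since $v/(1+v)\le\log(1+v)$, we have $\rho e^{-L}\le\sqrt{\bar\tau}L$. For $1\le\tau\le\bar\tau$, it follows that

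$$
R\beta+\rho\frac\tau Te^{-\bar\tau L/\tau}\le\frac{C_1R\bar\tau L+\tau\sqrt{\bar\tau}L}T\le CR\sqrt{\frac\tau T}\cdot\frac{\bar\tau L}{\sqrt T}.
$$

This proves the upper bound in Theorem 4.

### D.2 The lower bound

Let $\mathcal X=\mathbb R$, and write $[x]$ for the projection of $x$ onto $[0,\rho]$. For $z\in[-1,1]$, set

$$
f(x,z)=z[x]+|x-[x]|.
$$

This function is convex and 1-Lipschitz. Let $\mu$ be the stationary mean of $z$.

- If $\mu>0$, the radius is at most $1$, and $\mathrm{Err}(x)\ge\mu[x]$.
- If $\mu<0$, the radius is at most $\rho$, and $\mathrm{Err}(x)\ge|\mu|(\rho-[x])$.

Given $\pi$ and $\tau\le T$, the *resampling chain* starts from $\pi$. At each step it redraws its state from $\pi$ with probability $p=1-4^{-1/\tau}$, and otherwise stays where it is. This chain is reversible and has mixing time at most $\tau$. Since $p\le(\log4)/\tau$,

$$
1+pT\le2.5\,T/\tau. \tag{9}
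$$

Fix an algorithm that satisfies (3), and allow it to see $z_1,\ldots,z_T$.

**Step 1: The cost of an unknown radius.** This step follows the two-point argument of [6]. Fix $\tau\le\bar\tau$, and suppose that $\Gamma\le\sqrt{T/\tau}/16$. Put $s=4\Gamma\sqrt{\tau/T}\le1/4$.

Consider the resampling chains on $\{-1,1\}$ with stationary means $-s$ and $s$. By (3),

$$
\mathbb E_-[\hat x]/\rho\ge3/4,\qquad\mathbb E_+[\hat x]/\rho\le1/(4\rho).
$$

One fresh draw has Kullback–Leibler divergence $s\log\frac{1+s}{1-s}\le3s^2$. Revealing the resampling times and using (9) bounds the divergence between the two trajectories by $7.5s^2T/\tau=120\Gamma^2$.

Now toss a coin with bias $[\hat x]/\rho$. Data processing gives

$$
120\Gamma^2\ge\tfrac34\log(3\rho)-\tfrac14\log4\ge\tfrac12\log(2\rho).
$$

Therefore

$$
\Gamma\ge\tfrac1{16}\min\big\{\sqrt{T/\tau},\ \sqrt{\log(2\rho)}\big\}. \tag{10}
$$

This step uses only one value of $\tau$. With $\rho=1$, it therefore also confirms that the rate $R\sqrt{\tau/T}$ is optimal when the parameters are known.

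**Step 2: The cost of a hidden state.** Suppose that $\Gamma\le\sqrt T/16$. Put

$$
s=\frac{2\Gamma}{\sqrt T}\le\frac18,\qquad\gamma=2s+\frac{\bar\tau}{4T}\le\frac12.
$$

The first instance is the one-state chain $z_t\equiv-s$. It has mixing time $1$ and radius at most $\rho$, so (3) forces $\mathbb E[\hat x]\ge\rho/2$.

The second instance is the resampling chain on $\{-s,1\}$ with parameter $\bar\tau$ and $\pi(\{1\})=\gamma$. Its stationary mean is at least $\gamma-s\ge\gamma/2$, so its radius is at most $1$. By (9), it stays at $-s$ for the whole run with probability

$$
(1-\gamma)(1-p\gamma)^{T-1}\ge e^{-2\gamma(1+pT)}\ge e^{-5\gamma T/\bar\tau}.
$$

On that event, the algorithm behaves as it does on the first instance. Applying (3) to the second instance gives

$$
\Gamma\sqrt{\bar\tau/T}\ge\frac{\gamma\rho}4\,e^{-5\gamma T/\bar\tau}.
$$

Let $y=\Gamma\sqrt T/\bar\tau$, so that $\gamma T/\bar\tau=4y+1/4$. Since $\gamma\ge\bar\tau/(4T)$, the last display implies

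$$
\rho/\sqrt{\bar\tau}\le16e^{5/4}ye^{20y}\le56ye^{20y}.
$$

Hence $1+\rho/\sqrt{\bar\tau}\le e^{76y}$, that is, $y\ge L/76$. We conclude that

$$
\Gamma\ge\min\Big\{\frac{\sqrt T}{16},\ \frac{\bar\tau L}{76\sqrt T}\Big\}. \tag{11}
$$

**Step 3: Combining the bounds.** Taking $\tau=1$ in (10) and using (11) gives

$$
\Gamma\ge\frac1{152}\min\Big\{\sqrt T,\ \sqrt{\log(2\rho)}+\frac{\bar\tau L}{\sqrt T}\Big\}.
$$

This completes the proof of Theorem 4. ∎
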